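# A Short Proof of the Approximation Scheme for Metric Minimum Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernandez de la Vega, Karpinski and Kenyon showed that Metric MIN-BISECTION on $n$ points can be approximated within a factor $1+O(\epsilon)$, with probability at least $3/4$, in time $n^2\cdot 2^{O(1/\epsilon^2)}$. We obtain the same guarantee with a simpler algorithm and a short, self-contained proof. The algorithm uses a sample to estimate the total distance from each point to one side of the optimum, and fits these estimates by local search on a sum of squares. The argument also gives a randomized scheme for $K$ parts of arbitrary prescribed sizes, in time $n^2\cdot K^{O(1/\epsilon^4)}$.

## 1 Introduction

An instance of Metric MIN-BISECTION is a metric space with an even number $n$ of points. One must choose half of the points so that their total distance to the other half is as small as possible. The problem is NP-hard, and its first polynomial time approximation schemes (PTASs) are due to Fernandez de la Vega, Karpinski and Kenyon [FKK04]. Their main result, Theorem 1 of that paper, is a randomized scheme with running time $n^2\cdot 2^{O(1/\epsilon^2)}$. This note reproves it with the same ratio, success probability and running time.

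The two schemes of [FKK04] start from the biased sampling of [FK98]. One continues with the hybrid placement of [GGR96], and the other with linear programming and randomized rounding as in [AKK95]. Later approaches to metric and related instances use low-rank or regularity decompositions [FKKV05, BV19] or the Sherali–Adams hierarchy [YZ14]. For dense MAX-CUT, which has no size constraint, Mathieu and Schudy [MS08] give a simple greedy algorithm with a martingale analysis. Bender and Krauthgamer [BK26] recently showed that $O(1/\epsilon^2)$ sampled points suffice to estimate the value of dense or metric MAX-CUT. Their method for recovering a cut rounds a linear program.

Several of our ingredients are borrowed. Exhaustive sampling goes back to [AKK95, F96, GGR96], and our sampling estimate is Maurey's second moment argument [P81]. Scaling by degree plus average degree is from [FKKV05]. The lower bound on the optimum and the use of the lightest points to restore balance are from [FKK04]. Guessing a matrix–vector product and then matching it by a convex program appears in [AKK95, ALSV13, B15, BCCF26], and a comparison of cut values similar to our Lemma 2 is used in [BK26]. What we add is that single-point moves do the matching directly on sets, provided that the sampled points are held fixed.

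Section 2 contains the metric and sampling lemmas, and Section 3 the algorithm and its analysis. These two sections are the entire proof, and they quote no result from the literature. Section 4 treats the maximization problems, and Section 5 general size constraints.

We write $(V,d)$ for the metric space and $n=|V|\ge 2$. Let $d(A,B)=\sum_{u\in A,v\in B}d(u,v)$. The *weight* of a point is $w_u=d(u,V)$, and that of a set is $w(A)=d(A,V)$. **We scale the distances so that $w(V)=1$.** The cost of $X\subseteq V$ is $\mathrm{COST}(X)=d(X,V\setminus X)$, and $X$ is a *bisection* if $|X|=n/2$. Norms are Euclidean, $0<\epsilon\le 1$, and running times count arithmetic operations and random draws.

The proof is shorter than those of [FKK04] for the following reasons.

- It never leaves the family of subsets of $V$. There is no relaxation or matrix decomposition to compute, and nothing to round.
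- The construction is analyzed by expanding one square. There is no random partition into blocks and no sequence of hybrid solutions.
- Points of large weight need no separate treatment. They tend to lie in the sample, where they are placed by exhaustive search.
- The estimator is a plain average. It needs no cap, no guess of the weight of a side, and no lower bound on the number of samples in that side.
- Only expectations are bounded, and Markov's inequality is applied once at the end.

## 2 Preliminary Results

### 2.1 The idea

Let $L$ be an optimal bisection, and suppose that we knew all the numbers $d(v,L)$. Sending each point to the side that these numbers favor can lose a constant factor [FKK04, Section 2.1]. We look instead for a set $X$ that *reproduces* the numbers, so that $d(v,X)\approx d(v,L)$ on average over $v$. Such a set may be very different from $L$, but it has nearly the same cost. Finding it is a least squares problem, for which local search works well.

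### 2.2 Metric lemmas

The triangle inequality is used only through the following fact.

**Proposition 1 ([FKKR03])** *For $X,Y,Z\subseteq V$, we have $|Z|\,d(X,Y)\le |Y|\,d(X,Z)+|X|\,d(Y,Z)$.*

**Proof:** Sum $d(x,y)\le d(x,z)+d(y,z)$ over $X\times Y\times Z$. ∎

Let $p_u=(w_u+1/n)/2$, which is a probability distribution on $V$. The *profile* of a set $X$ is the vector

$$a(X)=\left(\frac{|X|}{n},\ \Big(\frac{d(v,X)}{\sqrt{p_v}}\Big)_{v\in V}\right)\in\mathbb R^{n+1}.$$

With $a_u=a(\{u\})$, we have $a(X)=\sum_{u\in X}a_u$.

**Lemma 1** *Every bisection costs at least $1/6$, and $\|a_u\|\le 5p_u$ for every $u$.*

**Proof:** If $X$ and $Y$ are the two sides of a bisection, Proposition 1 bounds both $d(X,X)$ and $d(Y,Y)$ by $2d(X,Y)$. Hence $1=d(X,X)+d(Y,Y)+2d(X,Y)\le 6d(X,Y)$.

Proposition 1 with $Z=V$ gives $d(u,v)\le (w_u+w_v)/n\le 4p_up_v$. Since also $1/n\le 2p_u$, we get $\|a_u\|^2\le 4p_u^2+16p_u^2\sum_v p_v=20p_u^2$. ∎

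To *rebalance* a set $X$, move the $\big||X|-n/2\big|$ lightest points of the larger side of $(X,V\setminus X)$ to the other side.

**Lemma 2** *Let $X,L\subseteq V$ and $\delta=\|a(X)-a(L)\|$. Then $|\mathrm{COST}(X)-\mathrm{COST}(L)|\le\delta$. If $L$ is a bisection, then rebalancing $X$ changes its cost by at most $2\delta$.*

**Proof:** We have $\mathrm{COST}(X)=d(V,X)-d(X,X)$, and likewise for $L$. Since $d(X,L)=d(L,X)$,

$$\mathrm{COST}(X)-\mathrm{COST}(L)=\sum_v\big(1-\mathbf 1_X(v)-\mathbf 1_L(v)\big)\big(d(v,X)-d(v,L)\big).$$

The first factor lies in $[-1,1]$. By Cauchy–Schwarz, the sum has absolute value at most $(\sum_v p_v)^{1/2}\,\delta=\delta$.

If $L$ is a bisection, the first coordinate of the profile shows that rebalancing moves $m\le\delta n$ points. They are the lightest among at least $n/2$ points of total weight at most $1$, so together they weigh at most $2m/n\le 2\delta$. Moving a point changes the cost by at most its weight. ∎

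### 2.3 A probabilistic lemma

Draw $u_1,\dots,u_s$ independently from $p$, and let $S$ be the set of points drawn. Define

$$g_T=\frac1s\sum_{j:\,u_j\in T}\frac{a_{u_j}}{p_{u_j}}\quad\text{for }T\subseteq S,\qquad\qquad \sigma=\sum_{u\notin S}\|a_u\|^2. \tag{1}$$

The sample serves two purposes: it estimates the profile of any fixed set, and it removes the long vectors $a_u$.

**Lemma 3** *For every fixed $L\subseteq V$, we have $E\|g_{L\cap S}-a(L)\|^2\le 25/s$. Moreover, $E\sigma\le 25/s$.*

**Proof:** The vector $g_{L\cap S}$ is the average of the $s$ independent vectors $\mathbf 1_L(u_j)\,a_{u_j}/p_{u_j}$. Each has mean $a(L)$ and norm at most $5$. Variances add, which gives the first bound. For the second, $p_u(1-p_u)^s\le p_ue^{-sp_u}\le 1/s$, so

$$E\sigma\le 25\sum_u p_u^2(1-p_u)^s\le 25/s. \qquad ∎$$

## 3 A PTAS Based on Local Search

The algorithm is given in Figure 1, where $X\triangle u$ denotes the set obtained from $X$ by switching the side of $u$.

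**Theorem 1** *Given a metric space with an even number $n$ of points, the algorithm of Figure 1 runs in time $n^2\cdot 2^{O(1/\epsilon^2)}$. The bisection it returns has cost at most $(1+O(\epsilon))\,\mathrm{OPT}$ with probability at least $3/4$.*

---

1. **Sampling.** Draw $s=\lceil 1/\epsilon^2\rceil$ points independently from $p$, forming the set $S$.

2. **Exhaustive search.** For every $T\subseteq S$, let $\Phi(X)=\|a(X)-g_T\|^2$ and do the following.

   (a) **Local search.** Start from $X=T$ and repeat $ns$ times: pick $u\in V$ uniformly at random, and replace $X$ by $X\triangle u$ if $u\notin S$ and this lowers $\Phi$.

   (b) **Rebalancing.** Rebalance $X$ and record the result.

3. **Output.** Return the cheapest recorded bisection.

Figure 1: Local search for Metric MIN-BISECTION.

---

### 3.1 A Property of the Local Search

The next lemma says that the search does almost as well as any set it is allowed to reach. The computation is in the style of greedy approximation in Hilbert space [J92] and of random coordinate descent [N12].

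**Lemma 4** *Fix the sample and a set $L\subseteq V$, and let $T=L\cap S$. The set $X$ produced by Step 2(a) satisfies*

$$E\,\Phi(X)\le \Phi(L)+\sigma+e^{-s}\,\Phi(T).$$

**Proof:** Let $X$ be the current set, and let $D$ be the set of points on which $X$ and $L$ disagree. Sampled points never move, so $D\cap S=\emptyset$. Put $r=a(X)-g_T$ and $r^*=a(L)-g_T$. Switching $u\in D$ adds a vector $b_u=\pm a_u$ to $r$, and $\sum_{u\in D}b_u=r^*-r$. Therefore

$$\sum_{u\in D}\big(\Phi(X\triangle u)-\Phi(X)\big)=2\langle r,r^*-r\rangle+\sum_{u\in D}\|b_u\|^2\ \le\ \Phi(L)-\Phi(X)+\sigma, \tag{2}$$

because $2\langle r,r^*\rangle\le\|r\|^2+\|r^*\|^2$.

A step that picks $u\in D$ changes $\Phi$ by $\min\{0,\Phi(X\triangle u)-\Phi(X)\}$, and no step increases $\Phi$. Let $c=\Phi(L)+\sigma$. By (2), the next set $X'$ satisfies

$$E\big[\Phi(X')-c\mid X\big]\le\Big(1-\frac1n\Big)\big(\Phi(X)-c\big).$$

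After $ns$ steps, $E\,\Phi(X)-c\le(1-1/n)^{ns}(\Phi(T)-c)\le e^{-s}\Phi(T)$. ∎

### 3.2 Proof of Theorem 1

Fix an optimal bisection $L$, and let $X$ be the result of Step 2(a) for $T=L\cap S$. Both $a(T)$ and $g_T$ have norm at most $5$, so $\Phi(T)\le 100$. Lemmas 3 and 4, with $e^s\ge 2s$, give

$$E\,\Phi(L)\le\frac{25}{s},\qquad E\,\Phi(X)\le\frac{25}{s}+\frac{25}{s}+100e^{-s}\le\frac{100}{s}.$$

Consequently

$$E\|a(X)-a(L)\|\le \sqrt{E\,\Phi(X)}+\sqrt{E\,\Phi(L)}\le\frac{15}{\sqrt s}\le 15\epsilon. \tag{3}$$

By Lemma 2, the cost of the output exceeds OPT by at most $45\epsilon$ in expectation. This excess is nonnegative, so by Markov's inequality it is at most $180\epsilon$ with probability at least $3/4$. By Lemma 1, $180\epsilon\le 1080\,\epsilon\cdot\mathrm{OPT}$.

Computing $p$ and all the $a_u$ takes time $O(n^2)$. If we maintain $a(X)-g_T$, a step of the search takes time $O(n)$. Rebalancing and evaluating a set take time $O(n^2)$. There are at most $2^s$ sets $T$, so the total time is $O(2^s s\,n^2)=n^2\cdot 2^{O(1/\epsilon^2)}$. ∎

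**Remarks.**

1. The search never looks at the cost of the cut. That cost need not be convex, whereas $\Phi$ is a convex function of the indicator vector of $X$. Inequality (2) expresses this convexity, and $\sigma$ is the price of moving whole points.

2. The square roots in the profile are only notation. The algorithm can store the unscaled coordinates and divide their squares by $p_v$ when it evaluates $\Phi$.

## 4 Metric MAX-CUT and MAX-BISECTION

The same argument gives Theorem 3 of [FKK04] and its analogue for bisections.

**Theorem 2** *For Metric MAX-CUT, and for Metric MAX-BISECTION with $n$ even, a solution of value at least $(1-O(\epsilon))\,\mathrm{OPT}$ can be found with probability at least $3/4$ in time $n^2\cdot 2^{O(1/\epsilon^2)}$.*

**Proof:** Return the most expensive recorded set, and for MAX-CUT record $X$ without rebalancing. Inequality (3) holds for every fixed $L$, and the bounds of Lemma 2 are two-sided. So the expected loss is at most $45\epsilon$. For bisections $\mathrm{OPT}\ge 1/6$ by Lemma 1. For cuts $\mathrm{OPT}\ge 1/4$, the expected cost of a uniformly random set. Markov's inequality finishes the proof. ∎

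## 5 Extension to Size Constraints

Let $K\ge 2$, and let $n_1\ge\dots\ge n_K$ be positive integers with sum $n$. In Metric MIN-PARTITIONING we seek a partition $P=(X_1,\dots,X_K)$ with $|X_i|=n_i$ that minimizes

$$\mathrm{COST}(P)=\sum_{i<j}d(X_i,X_j)=\frac12\Big(1-\sum_i d(X_i,X_i)\Big).$$

The following statement contains Theorems 4 and 5 of [FKK04], and it does not require $K$ to be fixed.

**Theorem 3** *For any such sizes, a partition with these sizes and of cost at most $(1+O(\epsilon))\,\mathrm{OPT}$ can be found with probability at least $3/4$ in time $n^2\cdot K^{O(1/\epsilon^4)}$.*

Fix an optimal partition $Q=(L_1,\dots,L_K)$. We first prove an additive bound.

**Lemma 5** *For every integer $s\ge1$, a partition with the prescribed sizes and of expected cost at most $\mathrm{OPT}+51/\sqrt s$ can be found in time $O(K^{s+1}s\,n^2)$.*

**Proof:** For a partition $P$, with empty parts allowed, let $a(P)=(a(X_1),\dots,a(X_K))$. Let $a_{u,i}$ be the vector with $a_u$ in block $i$ and zeros elsewhere. Draw the sample as before. For each map $\tau:S\to\{1,\dots,K\}$, put

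$$g_\tau=\frac1s\sum_{j=1}^s\frac{a_{u_j,\tau(u_j)}}{p_{u_j}},\qquad \Phi(P)=\|a(P)-g_\tau\|^2.$$

Start from any partition that agrees with $\tau$. Repeat $Kns$ times: pick a pair $(u,i)$ uniformly at random, and move $u$ to part $i$ if $u\notin S$ and this lowers $\Phi$. Then remove from each overfull part $X_i$ the set $M_i$ of its $|X_i|-n_i$ lightest points, and use these points to fill the deficient parts. Return the cheapest result. A step takes time $O(n)$, which gives the time bound.

Consider the map $\tau$ induced by $Q$. Let $P$ be the partition at the end of the search, and let $\delta=\|a(P)-a(Q)\|$.

*The search.* The vector $g_\tau$ is an average of $s$ independent vectors of mean $a(Q)$ and norm at most $5$. So $E\,\Phi(Q)\le 25/s$, and initially $\Phi\le100$. At any time, moving a misplaced point $u$ to its part in $Q$ adds to the profile a vector $b_u$ with $\|b_u\|^2=2\|a_u\|^2$. These vectors sum to $a(Q)$ minus the current profile, and each such move is proposed with probability $1/(Kn)$. The proof of Lemma 4 thus applies with $2\sigma$ and $Kn$ in place of $\sigma$ and $n$. It gives $E\,\Phi(P)\le125/s$, and hence $E\delta\le(\sqrt{125}+5)/\sqrt s\le 17/\sqrt s$.

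*The cost.* Let $c_{v,i}=(\mathbf 1_{X_i}(v)+\mathbf 1_{L_i}(v))/2$. Then $\sum_{v,i}p_vc_{v,i}^2\le1$, and by Cauchy–Schwarz

$$\mathrm{COST}(P)-\mathrm{COST}(Q)=\sum_{v,i}c_{v,i}\big(d(v,L_i)-d(v,X_i)\big)\le\delta.$$

*The sizes.* A pair that becomes separated when the sizes are corrected lies in some overfull $X_i$ and has a point in $M_i$. We have $|M_i|\le\delta n$, and $|X_i|\,w(M_i)\le|M_i|\,w(X_i)$ by the choice of $M_i$. Proposition 1 with $Z=V$ gives

$$d(M_i,X_i)\le\frac{|X_i|\,w(M_i)+|M_i|\,w(X_i)}{n}\le 2\delta\,w(X_i).$$

Summing over $i$, the correction adds at most $2\delta$. The expected cost is therefore at most $\mathrm{OPT}+3E\delta$. ∎

**Proof of Theorem 3:** We may assume $\epsilon\le1/4$. The case distinction, and the treatment of the second case, follow [FKK04].

*Case (i): $n_1\le(1-\epsilon)n$.* Proposition 1 with $X=Y=L_i$ and $Z=V\setminus L_i$ gives

$$w(L_i)\le\Big(1+\frac{2n_i}{n-n_i}\Big)\,d(L_i,V\setminus L_i)\le\frac2\epsilon\, d(L_i,V\setminus L_i).$$

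Summing over $i$ shows that $\mathrm{OPT}\ge\epsilon/4$. Lemma 5 with $s=\lceil1/\epsilon^4\rceil$ has expected excess at most $51\epsilon^2\le204\,\epsilon\cdot\mathrm{OPT}$, and Markov's inequality applies.

*Case (ii): $n_1>(1-\epsilon)n$.* Let $M$ consist of the $n-n_1$ lightest points. Return any partition with the prescribed sizes and first part $V\setminus M$. Its cost is at most $w(M)$. For $N=V\setminus L_1$, Proposition 1 with $Z=V$ gives $d(N,N)\le2\epsilon\,w(N)$. Hence

$$\mathrm{OPT}\ge w(N)-d(N,N)\ge(1-2\epsilon)\,w(N)\ge(1-2\epsilon)\,w(M). \qquad ∎$$

## 6 Further research

The exponent $1/\epsilon^4$ in Theorem 3 arises when the largest part contains about $(1-\epsilon)n$ points, since the optimum can then be of order $\epsilon$. It would be interesting to know whether a different scaling of the profile gives the exponent $1/\epsilon^2$ for all sizes, without a case distinction.
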